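\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\minimise}{minimise}

\title{Limit points of the steering exact penalty DCA for inequality
constrained problems: counterexamples and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolgopolik left open whether limit points of the steering exact penalty DCA
are critical in some sense when the penalty parameter is unbounded. We show
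that they need not even be Fritz John points. For a planar problem with a
linear objective and quadratic inequality constraints, the method (with ties
resolved by extreme points) has infinitely many strictly feasible non-critical
limit points for every starting point off one line. On a second planar
problem, from an open set of starting points, it oscillates between two
non-critical points and never meets its stopping criterion. We then find two
sharp thresholds for bounded sequences of iterates and inequality constraints.
If the objective is bounded below and the concave parts of the constraints are
of class $C^{1,r-1}$, $1<r\le 2$, then an error bound with exponent $q$
guarantees that all limit points of the method are Fritz John points exactly
when $q>1/r$. If the concave parts are of class $C^{1,1}$ and the penalty term
has \L{}ojasiewicz exponent $\theta\in[1/2,1)$, then the same guarantee holds
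for all penalty updates with $0\le c_{n+1}-c_n=O(c_n^\alpha)$ exactly when
$\alpha<2(1-\theta)$.
\end{abstract}

\section{Introduction}

A standard way to treat nonconvex constraints in DC (Difference of Convex
functions) optimisation is to apply the DCA to an exact penalty function and
to adjust the penalty parameter between iterations. Methods of this kind were
proposed by Le Thi, Huynh and Pham Dinh \cite{LHP} and by Lipp and Boyd
\cite{LB}; see also \cite{DolCone}. The steering rules of Byrd et al.\
\cite{BNW,BLN} choose the parameter so that each step achieves a fixed
fraction of the best possible progress towards feasibility. They were brought
into DC optimisation by Strekalovsky \cite{Str} and by Dolgopolik \cite{Dol},
whose \emph{steering exact penalty DCA} is the subject of this paper.

Two results on criticality are known for this method. If the penalty parameter
is bounded and the penalty function is bounded below, then all limit points
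are generalised critical points \cite[Thm.~3.8]{Dol}. For inequality
constraints and a coercive objective, the parameter is bounded and the limit
is critical, provided the \emph{whole} sequence converges to a point
satisfying linearised Slater's condition \cite[Thm.~3.10]{Dol}. Whether limit
points are critical in any sense when the parameter is unbounded was left open
in \cite[Sect.~3.6]{Dol}.

There is a similar gap in related work. Boundedness of the parameter is left
for future research in \cite{DolOC}, assumed in \cite{HLP}, and derived in
\cite{YYZZ} from a constraint qualification at \emph{all} limit points.
Without constraint qualifications, the results on SQP-type methods in
\cite{BLN,FKLS} provide \emph{at least one} limit point that is stationary in
a generalised sense. Unbounded parameters are allowed in \cite{PRA}, but there
a stationary point of each penalised problem is computed.

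One cannot expect Lagrange multipliers to exist at every limit point. It is
natural to expect, however, that every limit point is a Fritz John point, so
that criticality can fail only where the constraints are degenerate. We show
that this is false, and determine the exponents for which it becomes true.

Our first counterexample, in the tradition of the example of W\"achter and
Biegler \cite{WB} for interior point methods, is the problem
\begin{equation}\label{eq:Intro}
  \minimise\ t\quad\text{subject to}\quad
  1.1u^2-(u^2+t^2)\le 0,\quad (u,t)\in A=\{t\ge u^2\}.
\end{equation}
Its penalty function is exact for every value of the parameter, and the
penalty DCA with any fixed parameter converges to the solution $(0,0)$. Yet
the steering method, with the settings of the experiments in \cite{Dol} and
any starting point with $u_0\ne 0$, has the limit points $(0,2^{-j}/22)$,
$j\ge0$. (Both statements assume that an extreme point is taken if a
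subproblem has several solutions.) No constraint is active at these points.
The method approaches the solution arbitrarily closely and is thrown back
infinitely often. In a second counterexample the method stays away from the
solution, and its stopping criterion is never met.

We then consider constraints whose concave parts have Lipschitz gradients, and
bounded sequences of iterates. If the objective is bounded below, an error
bound with any exponent greater than $1/2$ makes all limit points of the
steering method Fritz John points. Problem \eqref{eq:Intro} has exponent
$1/2$. We prove the corresponding sharp statement for H\"older gradients as
well. For arbitrary nondecreasing penalty parameters $c_n$, the same
conclusion holds if the penalty term has \L{}ojasiewicz exponent
$\theta\in[1/2,1)$ and $c_{n+1}-c_n=O(c_n^\alpha)$ with $\alpha<2(1-\theta)$.
It fails for $\alpha=2(1-\theta)$. In particular, bounded increments are safe
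for all semialgebraic problems of this smoothness, while increments of order
$c_n^\alpha$ are unsafe for every $\alpha>0$.

Section~\ref{sect:Prelim} recalls the method and the notions of criticality.
The counterexamples are constructed in Section~\ref{sect:Examples}. The
positive results and their sharpness are proved in Section~\ref{sect:Positive}.

\section{Penalty DCA and Fritz John points}\label{sect:Prelim}

We consider the problem
\[
  \minimise\ f_0(x)\quad\text{subject to}\quad
  f_i(x)\le 0,\ \ i\in\mathcal I,\quad x\in A.
  \tag{$\mathcal P$}
\]
Here $\mathcal I$ is finite, $A\subseteq\mathbb R^d$ is closed and convex, and
$f_k=g_k-h_k$ with convex $g_k,h_k\colon\mathbb R^d\to\mathbb R$ for
$k\in\{0\}\cup\mathcal I$. The feasible set is denoted by $\Omega$, the normal
cone to $A$ by $N_A$, and the Euclidean norm by $\|\cdot\|$. Put
$[t]_+=\max\{t,0\}$ and
\[
  \varphi=\sum_{i\in\mathcal I}[f_i]_+,\qquad \Phi_c=f_0+c\varphi .
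\]
Given an iterate $x_n\in A$ and subgradients $v_{nk}\in\partial h_k(x_n)$,
define
\[
  \ell_{nk}(x)=g_k(x)-h_k(x_n)-\langle v_{nk},x-x_n\rangle,\qquad
  \Gamma_n=\sum_{i\in\mathcal I}[\ell_{ni}]_+,\qquad
  Q_{n,c}=\ell_{n0}+c\Gamma_n .
\]
These convex functions majorise $f_k$, $\varphi$ and $\Phi_c$, respectively,
and coincide with them at $x_n$. (Our $Q_{n,c}$ differs from the function in
\cite{Dol} by an additive constant.) As in \cite{Dol}, we suppose that
$\Gamma_n$ and $Q_{n,c}$ attain their minima on $A$. This is so in all our
examples.

\begin{definition}
A \emph{penalty DCA sequence} is a sequence $\{(x_n,c_n)\}$ such that
$x_0\in A$, $0<c_0\le c_1\le\dots$, and $x_{n+1}$ minimises $Q_{n,c_{n+1}}$ on
$A$ for every $n$.
\end{definition}

The steering exact penalty DCA generates such a sequence as follows. Fix
$\eta_1,\eta_2\in(0,1)$ and $\varepsilon_{feas}>0$. Let $x_n(c)$ be the
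computed minimiser of $Q_{n,c}$ on $A$, and put
\[
  D_n(c)=\varphi(x_n)-\Gamma_n(x_n(c)),\qquad
  \widehat D_n=\varphi(x_n)-\min_A\Gamma_n\in[0,\varphi(x_n)].
\]
The method tries increasing values of $c$, beginning with $c_n$. It sets
$c_{n+1}=c$ and $x_{n+1}=x_n(c)$ for the first trial value that passes both of
the tests
\begin{gather}
  D_n(c)\ge
  \begin{cases}
    \eta_1\widehat D_n,&\text{if }\widehat D_n>0,\\
    -\varepsilon_{feas},&\text{if }\widehat D_n=0,
  \end{cases}\tag{T1}\label{T1}\\
  Q_{n,c}(x_n)-Q_{n,c}(x_n(c))\ge\eta_2\,c\,D_n(c).\tag{T2}\label{T2}
\end{gather}
This is Algorithmic Pattern~1 of \cite{Dol}. Its Steps 1--3 enforce
\eqref{T1}, its Step~4 then enforces \eqref{T2}, and \eqref{T1} is preserved
because $D_n$ is nondecreasing \cite[Lemma~3.3]{Dol}. As in
\cite[Sect.~3.5]{Dol}, the trial values grow by a fixed factor or by a fixed
increment. In either case, $\rho>1$ denotes an upper bound on the ratio of
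consecutive trial values.

We study the infinite sequences generated by the exact method. Thus there is
no cap on $c_n$, and the optional tolerance of \cite[Remark~3.2]{Dol} in the
test $\widehat D_n>0$ is not used.

\begin{definition}
A point $x_*\in A$, feasible or not, is a \emph{Fritz John point} of
$(\mathcal P)$ if there are $v_k\in\partial h_k(x_*)$ and $\lambda_k\ge0$,
$k\in\{0\}\cup\mathcal I$, such that the $\lambda_k$ are not all zero,
$\lambda_i=0$ for each $i\in\mathcal I$ with $f_i(x_*)<0$, and
\[
  0\in\sum_{k\in\{0\}\cup\mathcal I}
  \lambda_k\big(\partial g_k(x_*)-v_k\big)+N_A(x_*).
\]
\end{definition}

\begin{remark}\label{rem:FJ}
Let $\ell_k$ and $\Gamma$ be the majorants constructed at $x_*$ for some
choice of subgradients. In \cite{Dol}, the point $x_*$ is called
\emph{critical} if it is a feasible Fritz John point with $\lambda_0=1$. It is
called \emph{generalised critical} if it minimises $\ell_0+c\Gamma$ on $A$,
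and \emph{critical for} $\varphi$ if it minimises $\Gamma$ on $A$. By the
subdifferential calculus, generalised critical points and infeasible critical
points of $\varphi$ are Fritz John points.

\emph{Linearised Slater's condition} holds at $x_*$ if, for every choice of
subgradients, some $y\in A$ satisfies $\ell_i(y)<0$ for all $i\in\mathcal I$.
It excludes $\lambda_0=0$, so a feasible Fritz John point satisfying it is
critical.
\end{remark}

\section{Counterexamples}\label{sect:Examples}

\subsection{A description of the problem}

Let $1<r\le2$, $p\ge r$ and $\kappa>0$. For $x=(u,t)\in\mathbb R^2$ consider
the problem
\begin{equation}\label{eq:Ex1}
  \minimise\ t\quad\text{subject to}\quad
  \kappa|u|^p-t^2\le0,\quad x\in A=\{t\ge|u|^p\},
\end{equation}
with the DC decompositions
\[
  g_0=t,\quad h_0=0,\qquad g_1=\kappa|u|^p+|u|^r,\quad h_1=|u|^r+t^2 .
\]
The objective is coercive on $A$, and the origin is the only minimiser of
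$\Phi_c$ on $A$ for every $c\ge0$. Linearised Slater's condition holds at all
other points of $A$, since $t>0$ there. The points $(0,t)$ with $t>0$ lie in
the interior of $A$ and satisfy $f_1<0$, so they are not Fritz John points.

By symmetry, it suffices to consider iterates with $u_n>0$. Then
\[
  \ell_{n1}(u,t)=E(u,u_n)+t_n^2-2t_nt,\qquad
  E(w,u)=\kappa|w|^p+|w|^r-ru^{r-1}w+(r-1)u^r .
\]
For $u>0$, the function $E(\cdot,u)$ has a unique minimiser $P(u)\in(0,u)$,
the root of
\begin{equation}\label{eq:P}
  \kappa p\,w^{p-1}+rw^{r-1}=ru^{r-1}.
\end{equation}
Put $m(u)=E(P(u),u)$. Since $E(w,u)\ge\kappa|w|^p$, with equality for $w=u$,
one has
\begin{equation}\label{eq:m}
  \kappa P(u)^p\le m(u)\le\kappa u^p .
\end{equation}
If $p>r$, then $P(u)/u\to1$ as $u\to0$ by \eqref{eq:P}. If $p=r$, then
$P(u)=(1+\kappa)^{-1/(r-1)}u$ and $m(u)=(r-1)u^{r-1}(u-P(u))$. Hence
\begin{equation}\label{eq:tau}
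  \tau:=\lim_{u\downarrow0}\frac{m(u)}{2u^p}=
  \begin{cases}
    \kappa/2,&\text{if }p>r,\\[2pt]
    \frac{r-1}2\big(1-(1+\kappa)^{-1/(r-1)}\big),&\text{if }p=r .
  \end{cases}
\end{equation}
Finally, define
\[
  H(u,t)=\Big(P(u),\ \frac12\Big(t+\frac{m(u)}t\Big)\Big),\qquad
  \Lambda=\{(0,0)\}\cup\big\{(0,2^{-j}\tau)\bigm| j=0,1,2,\dots\big\}.
\]
The second component of $H$ is Heron's iteration for $\sqrt{m(u)}$, which
overshoots when it is started far below the root. On the boundary of $A$ one
has $t=u^p$, and the overshoot tends to $\tau>0$ as $u\to 0$. We will show
that the method keeps returning to this boundary and is then forced to apply
$H$.

\begin{lemma}\label{lem:Step}
Let $x_n=(u_n,t_n)\in A$, $u_n>0$, $c>0$, and let $x'=(u',t')$ minimise
$Q_{n,c}$ on $A$.
\begin{enumerate}
\item One has $\Gamma_n(x')\le(r-1)u_n^r+t_n^2$, $0<u'<u_n$, and
\begin{equation}\label{eq:uStep}
  u_n^{r-1}-(u')^{r-1}=\frac pr\,(\kappa+\chi)\,(u')^{p-1}
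\end{equation}
for some $\chi\ge0$. If $\Gamma_n(x')>0$, then $\chi\le1/c$.

\item Let $u_n^p<\kappa$. Then $H(x_n)$ lies in the interior of $A$ and
$\Gamma_n(H(x_n))=0$. If $2ct_n<1$, then $t'=(u')^p$. If $2ct_n>1$, then
$x'=H(x_n)$. If $2ct_n=1$, the minimisers form the segment joining $H(x_n)$
and $(P(u_n),P(u_n)^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} The bound on $\Gamma_n(x')$ follows from $t'\ge0$ and
$Q_{n,c}(x')\le Q_{n,c}(0)$. By the optimality conditions, there are
$\lambda\in[0,c]$ and $\nu\ge0$ such that
\[
  \lambda\frac{\partial E}{\partial w}(u',u_n)+\nu p|u'|^{p-1}\sign u'=0,
  \qquad \nu=1-2\lambda t_n .
\]
Moreover, $\lambda=c$ if $\ell_{n1}(x')>0$, $\lambda=0$ if $\ell_{n1}(x')<0$,
and $t'=|u'|^p$ if $\nu>0$. If $\lambda=0$, then $\nu=1$ and $x'=0$. But
$\ell_{n1}(0)>0$, which forces $\lambda=c$. Thus $\lambda>0$, and with
$\chi=\nu/\lambda$ one gets
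\[
  \big((\kappa+\chi)p|u'|^{p-1}+r|u'|^{r-1}\big)\sign u'=ru_n^{r-1}.
\]
Since $\nu\le1$, the first statement follows.

\textbf{Part 2.} By \eqref{eq:m}, the second component of $H(x_n)$ is at least
$\sqrt{m(u_n)}\ge\sqrt{\kappa P(u_n)^p}>P(u_n)^p$. Substitution gives
$\ell_{n1}(H(x_n))=0$. If $2ct_n<1$, then $\nu>0$, so $t'=(u')^p$. If
$2ct_n\ge1$, then for every $x=(u,t)$
\[
  Q_{n,c}(x)\ge t+\frac{\ell_{n1}(x)}{2t_n}
  =\frac{E(u,u_n)+t_n^2}{2t_n}
  \ge\frac{m(u_n)+t_n^2}{2t_n}=Q_{n,c}(H(x_n)).
\]
The second inequality is an equality exactly when $u=P(u_n)$. The first is an
equality exactly when $\ell_{n1}(x)=0$, or when $\ell_{n1}(x)\ge0$ and
$2ct_n=1$. This proves the second statement.
\end{proof}

The following convention settles the borderline case $2ct_n=1$. It is used
only for problem \eqref{eq:Ex1}.

\begin{assumption}\label{as:Extreme}
If a penalty subproblem has several solutions, an extreme point of its
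solution set is chosen.
\end{assumption}

We call step $n$ a \emph{Heron step} if $x_{n+1}=H(x_n)$, and a
\emph{boundary step} if $t_{n+1}=u_{n+1}^p$. Let $u_n^p<\kappa$. Under
Assumption~\ref{as:Extreme}, step $n$ is then of exactly one of these types. A
Heron step requires $2c_{n+1}t_n\ge1$ and gives $\Gamma_n(x_{n+1})=0$, so that
$x_{n+1}$ is feasible. A boundary step requires $2c_{n+1}t_n\le1$ and gives
$\varphi(x_{n+1})=u_{n+1}^p(\kappa-u_{n+1}^p)>0$.

\begin{lemma}\label{lem:Dichotomy}
Let $\{(x_n,c_n)\}$ be a penalty DCA sequence for problem \eqref{eq:Ex1} that
satisfies Assumption~\ref{as:Extreme}, with $u_0>0$. Then $u_n\downarrow0$. If
all but finitely many steps have the same type, then $x_n\to0$. Otherwise
$c_n\to\infty$, the sequence $\{x_n\}$ is bounded, and its set of limit points
is $\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:uStep}, the sequence $\{u_n\}$ decreases and
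$\sum u_n^{p-1}<\infty$. So $u_n\downarrow0$, and after discarding finitely
many terms we may suppose that $u_0^p<\kappa$.

If $x_n$ is feasible, then $t_n^2\ge\kappa u_n^p\ge m(u_n)$. A Heron step from
such a point therefore satisfies
$0\le t_{n+1}-t_n/2\le\frac12\sqrt{\kappa u_n^p}$. Consequently, if steps
$k,\dots,k+j$ are all Heron steps, then
\begin{equation}\label{eq:Halving}
  0\le t_{k+1+j}-2^{-j}t_{k+1}\le\sqrt{\kappa u_k^p}.
\end{equation}
If eventually only Heron steps occur, let $j\to\infty$ and then $k\to\infty$
to obtain $x_n\to0$. If eventually only boundary steps occur, then
$x_n=(u_n,u_n^p)\to0$.

Let both types occur infinitely often. Denote by $\mathcal K$ the infinite set
of $k$ such that step $k-1$ is a boundary step and step $k$ is a Heron step.
For $k\in\mathcal K$ one has $2c_{k+1}u_k^p\ge1$, so $c_n\to\infty$. Moreover,
\[
  t_{k+1}=\frac12\Big(u_k^p+\frac{m(u_k)}{u_k^p}\Big)\to\tau
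  \quad\text{as }k\to\infty,\ k\in\mathcal K .
\]
Each sufficiently late iterate either equals $(u_n,u_n^p)$ or is produced by a
run of Heron steps that begins at some $k\in\mathcal K$. Thus
\eqref{eq:Halving} gives $\dist(x_n,\Lambda)\to0$.

Conversely, fix $j$. For all large $k\in\mathcal K$ one has
$2c_{k+1}2^{-j}t_{k+1}>1$. By induction, using \eqref{eq:Halving} and
Lemma~\ref{lem:Step}, steps $k,\dots,k+j$ are then Heron steps. Hence
$x_{k+1+j}\to(0,2^{-j}\tau)$ along $\mathcal K$. Since the set of limit points
is closed, it equals $\Lambda$.
\end{proof}

In particular, every such sequence with bounded $\{c_n\}$ converges to the
solution.

\subsection{Strictly feasible non-critical limit points}

\begin{theorem}\label{thm:Steering}
Suppose that
\begin{equation}\label{eq:Cond}
  2\tau>(1-\eta_1)\kappa .
\end{equation}
Apply the steering exact penalty DCA to problem \eqref{eq:Ex1} under
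Assumption~\ref{as:Extreme}, with any $c_0$, $\eta_2$, $\varepsilon_{feas}$,
$\rho$ and any $x_0\in A$ such that $u_0\ne0$. Then $c_n\to\infty$, the
sequence $\{x_n\}$ is bounded, and its set of limit points is $\Lambda$. Every
limit point other than the origin is strictly feasible and is not a Fritz John
point.
\end{theorem}

\begin{proof}
Let $u_0>0$. By Lemma~\ref{lem:Dichotomy}, it suffices to exclude two cases.

\textbf{Case I: eventually only Heron steps occur.} Then $x_n\to0$, and for
large $n$ the point $x_n$ is feasible and $\widehat D_n=0$. For large $n$,
Lemma~\ref{lem:Step} gives $-\varepsilon_{feas}\le D_n(c_n)\le0$. So $c=c_n$
passes \eqref{T1}. It also passes \eqref{T2}, whose left-hand side is
nonnegative. Thus $c_n$ is eventually constant and $2c_{n+1}t_n\to0$, which is
impossible for Heron steps.

\textbf{Case II: eventually only boundary steps occur.} Then for large $n$ one
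has $t_{n+1}<t_n=u_n^p$ and $0<\varphi(x_n)\le\kappa u_n^p$. Also
$\widehat D_n=\varphi(x_n)$, because $\Gamma_n(H(x_n))=0$. Therefore
\eqref{T1} yields
\[
  (1-\eta_1)\kappa u_n^p\ge\Gamma_n(x_{n+1})
  \ge m(u_n)+t_n^2-2t_nt_{n+1}\ge m(u_n)-u_n^{2p}.
\]
Dividing by $u_n^p$ and letting $n\to\infty$ contradicts \eqref{eq:Cond}.
\end{proof}

Thus, in \cite[Thm.~3.10]{Dol} the limit of the sequence cannot be replaced by
a limit point, even if linearised Slater's condition holds at all points of
$A$ but one.

\begin{example}\label{ex:Parameters}
If $p>r$, condition \eqref{eq:Cond} holds for every $\eta_1$ by
\eqref{eq:tau}. So the single polynomial problem with $r=2$, $p=4$, $\kappa=1$
is a counterexample for all settings of the method.

If $p=r$, then $2\tau/\kappa\to1$ as $\kappa\to0$, so \eqref{eq:Cond} holds
for all small $\kappa$. For $p=r=2$ it reads $\kappa<\eta_1/(1-\eta_1)$. The
value $\eta_1=0.1$ used in \cite{Dol} allows $\kappa=0.1$. This is problem
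\eqref{eq:Intro}, for which $\tau=1/22$.
\end{example}

\begin{remark}
The same behaviour occurs for a reverse convex constraint, where $g_1$ and
$h_1$ have no common term. In the variables $(u,t,z)$ take $f_0=t$, $g_1=0$,
$h_1=|u|^r+t^2-z$ and $A=\{t\ge|u|^p,\ z\ge\kappa|u|^p+|u|^r\}$. The proof of
Lemma~\ref{lem:Step} shows that $\ell_{n1}(x')\ge0$, since $\lambda>0$. Hence
every solution of the new subproblem has $z=\kappa|u|^p+|u|^r$. If the
starting point also satisfies this equality, then $(u_n,t_n)$ and $c_n$ are
the same as for problem \eqref{eq:Ex1}.
\end{remark}

The steering rules may increase the parameter many times within one iteration.
The next theorem shows that much slower growth has the same effect.

\begin{theorem}\label{thm:Rules}
Let $r=2$, $p\ge2$, $K>0$, and let $\kappa>0$ satisfy
$(1+p\kappa)^{2p}\le1+K$. Let $\{(x_n,c_n)\}$ be a penalty DCA sequence for
problem \eqref{eq:Ex1} that satisfies Assumption~\ref{as:Extreme}, with
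$u_0\ne0$. Suppose that for all $n\ge1$
\[
  c_{n+1}=c_n\ \text{ if }\ \Gamma_{n-1}(x_n)=0,\qquad
  c_{n+1}\ge c_n+Kc_n^{2/p}\ \text{ if }\ \varphi(x_n)>0 .
\]
Then the conclusions of Theorem~\ref{thm:Steering} hold.
\end{theorem}

\begin{proof}
Let $u_0>0$. We exclude the same two cases. If eventually only Heron steps
occur, then $c_n$ is eventually constant and $t_n\to0$, which is impossible as
before.

Suppose that eventually only boundary steps occur. Then $c_n\to\infty$. For
large $n$ one has $c_n\ge\max\{1,1/\kappa\}$, $\Gamma_n(x_{n+1})>0$ and
$c_nu_n^p\le2c_{n+1}t_n\le1$. Put $\xi_n=c_n^{2/p-1}\in(0,1]$. Then
$u_{n+1}^{p-2}\le\xi_n$, and \eqref{eq:uStep} gives
$u_n/u_{n+1}\le1+p\kappa\xi_n$. By the convexity of
$\xi\mapsto(1+p\kappa\xi)^{2p}$ on $[0,1]$,
\[
  \Big(\frac{u_n}{u_{n+1}}\Big)^{2p}\le1+K\xi_n\le\frac{c_{n+1}}{c_n}.
\]
So the positive sequence $c_nu_n^{2p}$ is eventually nondecreasing. This
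contradicts $c_nu_n^{2p}\le u_n^p\to0$.
\end{proof}

For $p=2$, the theorem covers the rule that multiplies the parameter by a
fixed factor at each infeasible iterate, however close that factor is to one.

\subsection{Failure of the stopping criterion}

The stopping criterion of \cite[Remark~3.3]{Dol} requires
$|\Phi_{c_n}(x_{n+1})-\Phi_{c_n}(x_n)|$ or $\|x_{n+1}-x_n\|$ to be small, in
addition to $\varphi(x_{n+1})$. On problem \eqref{eq:Ex1} it would be met
during a visit to a neighbourhood of the solution. We now give a problem on
which it is never met. This example allows $g_0$ and $h_0$ to be strongly
convex, and does not need Assumption~\ref{as:Extreme}.

Let $0<\zeta\le1/2$ and $0\le\mu\le\zeta^5$. For $t\in[0,2]$ put
\begin{gather*}
  a(t)=1+\zeta^4-|t-1|,\qquad b(t)=2+\zeta^4-t+\zeta^3(3-t),\\
  e(t)=b(t)-a(t)=\zeta^3(3-t)+2[1-t]_+ ,
\end{gather*}
so that $0<a<b<3$. Consider the problem
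\begin{equation}\label{eq:Ex2}
\begin{split}
  &\minimise\ \big(t+\mu\|x\|^2\big)-\mu\|x\|^2\\
  &\text{subject to}\quad\frac{u^2}{a(t)}-\frac{u^2}{b(t)}\le0,\quad
  x=(u,t)\in A=[-3,3]\times[0,2],
\end{split}
\end{equation}
with the DC decompositions displayed. Since $a$ and $b$ are concave and
positive, both fractions are convex and Lipschitz on a convex neighbourhood of
$A$. They therefore extend to finite convex functions on $\mathbb R^2$. The
feasible set is $\{0\}\times[0,2]$, and both fractions have zero gradient on
it. Thus the origin is the only critical point. It is also the only minimiser
of $\Phi_c$ on $A$ for every $c\ge0$.

\begin{theorem}\label{thm:Cycle}
Fix $c_0$, $\eta_1$, $\eta_2$, $\varepsilon_{feas}$ and $\rho$. For all
sufficiently small $\zeta>0$, all $\mu\in[0,\zeta^5]$ and all
$x_0\in(0,\frac12)\times(1,\frac32)$, the steering exact penalty DCA applied
to problem \eqref{eq:Ex2} satisfies
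\[
  c_n\to\infty,\qquad x_{2k}\to(0,1),\qquad x_{2k+1}\to(0,2).
\]
Moreover, for all $n\ge1$ one has $\|x_{n+1}-x_n\|\ge1$ and
$|\Phi_{c_n}(x_{n+1})-\Phi_{c_n}(x_n)|\ge\frac12$.
\end{theorem}

\begin{proof}
The constants in $O(\cdot)$, and the required smallness of $\zeta$, depend
only on the fixed parameters.

\textbf{Part 1. The subproblem.} Put $s_n=u_n/b(t_n)$ and suppose that
$0<s_n\le1$. Since $b$ is affine, the linearisation of $u^2/b(t)$ at $x_n$ is
$2s_nu-s_n^2b(t)$. Hence
\begin{equation}\label{eq:Gamma2}
  \Gamma_n(u,t)=\frac{(u-s_na(t))^2}{a(t)}+s_n^2e(t),\qquad
  \varphi(x_n)=s_n^2\Big(e(t_n)+\frac{e(t_n)^2}{a(t_n)}\Big),
\end{equation}
and $\min_A\Gamma_n=s_n^2e(2)=\zeta^3s_n^2$. Also
$Q_{n,c}(x)=t+\mu\|x-x_n\|^2+c\Gamma_n(x)$.

For $c\ge c_0$ and fixed $t$, the minimum of $Q_{n,c}$ in $u$ is attained at
\begin{equation}\label{eq:uOpt}
  u=s_n\big[(1-\beta(t))a(t)+\beta(t)b(t_n)\big]\in(0,3),\qquad
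  \beta(t)=\frac{\mu a(t)}{c+\mu a(t)}=O(\zeta^5).
\end{equation}
With $\sigma=\zeta^3cs_n^2$, this minimum equals
\[
  t+\sigma(3-t)+2\sigma\zeta^{-3}[1-t]_+
  +\mu\Big[(t-t_n)^2+(1-\beta(t))s_n^2\big(b(t_n)-a(t)\big)^2\Big].
\]
The last term is Lipschitz in $t$ with constant $O(\zeta^5)$. Let $t'$ be the
second component of $x_n(c)$. Comparing slopes on $[0,1]$ and $[1,2]$, one
finds that
\begin{equation}\label{eq:Slopes}
  \sigma\ge1+\eta_2\ \Longrightarrow\ t'=2,\qquad\qquad
  \zeta^3\le\sigma\le\tfrac12\ \Longrightarrow\ t'=1 .
\end{equation}
Since $\beta^2/a\le\mu^2a/c_0^2$, formulas \eqref{eq:Gamma2} and
\eqref{eq:uOpt} give
\begin{equation}\label{eq:GammaOpt}
  0\le\Gamma_n(x_n(c))-s_n^2e(t')=O(\zeta^{10})s_n^2 .
\end{equation}
Finally, \eqref{T2} takes the form
\begin{equation}\label{eq:T2b}
  t'-t_n+\mu\|x_n(c)-x_n\|^2\le(1-\eta_2)\,c\,D_n(c).
\end{equation}

We prove by induction that for every even $n$
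\begin{equation}\label{eq:State}
  1\le t_n\le\tfrac32,\qquad 0<s_n\le1,\qquad\zeta^3c_ns_n^2\le1 .
\end{equation}
This holds for $n=0$, because $b(t_0)>1/2$. Suppose it holds for some even $n$.

\textbf{Part 2. The step away from the solution.} Here $a(t_n)\ge1/2$ and
$e(t_n)\le2\zeta^3$. So \eqref{eq:Gamma2} and \eqref{eq:GammaOpt} imply
\[
  D_n(c)\le\zeta^3s_n^2\,(t'-t_n+8\zeta^3),\qquad
  \widehat D_n\ge\tfrac12\zeta^3s_n^2 .
\]
Suppose that $c$ passes both tests. Then \eqref{T1} gives
$t'-t_n\ge\eta_1/2-8\zeta^3\ge\eta_1/4$, and \eqref{eq:T2b} gives
$t'-t_n\le(1-\eta_2)\sigma(t'-t_n+8\zeta^3)$. Therefore
\[
  \sigma\ge\frac1{(1-\eta_2)(1+32\zeta^3/\eta_1)}\ge1+\eta_2 ,
\]
and $t'=2$ by \eqref{eq:Slopes}.

Conversely, let $\sigma\ge\sigma_*:=6/(1-\eta_2)$. Then $t'=2$, and
\eqref{eq:GammaOpt} yields
\[
  D_n(c)=\big(1-O(\zeta^7)\big)\widehat D_n
  \ge\max\big\{\eta_1\widehat D_n,\ \tfrac13\zeta^3s_n^2\big\}.
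\]
So \eqref{T1} holds. So does \eqref{eq:T2b}, since its left-hand side is at
most $1+40\mu$ and its right-hand side is at least $2$.

The first trial value has $\sigma\le1$ by \eqref{eq:State}. We conclude, using
\eqref{eq:uOpt} for the last relation, that
\begin{equation}\label{eq:Up}
  t_{n+1}=2,\qquad 1\le\zeta^3c_{n+1}s_n^2\le\rho\sigma_*,\qquad
  \frac{s_{n+1}}{s_n}=\frac{\zeta^4+O(\zeta^5)}{\zeta^4+\zeta^3}
  \in\Big[\frac\zeta2,\,2\zeta\Big].
\end{equation}

\textbf{Part 3. The step back.} At iteration $n+1$, the first trial value
$c=c_{n+1}$ has
$\sigma\in[\zeta^2/4,4\rho\sigma_*\zeta^2]\subset[\zeta^3,1/2]$ by
\eqref{eq:Up}. Hence $t'=1$. By \eqref{eq:Gamma2} and \eqref{eq:GammaOpt},
\[
  \varphi(x_{n+1})=(\zeta^3+\zeta^2)s_{n+1}^2,\qquad
  \Gamma_{n+1}(x_{n+1}(c))\le3\zeta^3s_{n+1}^2\le3\zeta\,\varphi(x_{n+1}).
\]
Thus $D_{n+1}(c)\ge\eta_1\varphi(x_{n+1})>0$, and \eqref{T1} holds. The
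left-hand side of \eqref{eq:T2b} is at most $-1+40\mu<0$, so \eqref{T2} holds
too. Therefore $c_{n+2}=c_{n+1}$ and $t_{n+2}=1$. By \eqref{eq:uOpt}, the
ratio $s_{n+2}/s_{n+1}$ is a convex combination of $a(1)/b(1)$ and
$b(2)/b(1)$, so it lies in $(0,1)$. This proves \eqref{eq:State} for $n+2$.

\textbf{Part 4. Conclusion.} We have shown that $t_n$ alternates between $2$
and $1$ for $n\ge1$, and that $s_n\to0$. Hence $u_n\to0$, and $c_n\to\infty$
by \eqref{eq:Up}. For $n\ge1$ one has $\zeta^3c_ns_n^2=O(\zeta^2)$ and
$\varphi(x_n)\le2\zeta^2s_n^2$, so $c_n\varphi(x_n)=O(\zeta)$. Every accepted
step has $D_n>0$, so $\varphi(x_{n+1})<\varphi(x_n)$. It follows that
$|\Phi_{c_n}(x_{n+1})-\Phi_{c_n}(x_n)|=1+O(\zeta)\ge1/2$.
\end{proof}

Taking $\mu>0$, one sees that all four conclusions of \cite[Thm.~3.8]{Dol} can
fail at once when $\{c_n\}$ is unbounded, and that they can fail along every
subsequence.

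\section{Sharp conditions for limit points to be Fritz John points}
\label{sect:Positive}

\subsection{An auxiliary result}

In this section $\{(x_n,c_n)\}$ is a penalty DCA sequence for $(\mathcal P)$
with bounded $\{x_n\}$. Write
\[
  \varphi_n=\varphi(x_n),\quad\delta_n=c_{n+1}-c_n,\quad
  F_n=\Phi_{c_n}(x_n),\quad G_n=\min_AQ_{n,c_{n+1}} .
\]
The sequence $\{F_n\}$ is bounded below by $\underline f=\inf_nf_0(x_n)$. The
majorisation property gives
\begin{equation}\label{eq:Basic}
  F_{n+1}\le G_n\le F_n+\delta_n\varphi_n .
\end{equation}
We will also use the estimate
\begin{equation}\label{eq:Integral}
  \sum_{n=0}^\infty\delta_nc_{n+1}^{-\beta}
  \le\int_{c_0}^\infty c^{-\beta}\,dc<\infty\qquad(\beta>1).
\end{equation}
The first statement of the next lemma is essentially \cite[Thm.~3.8]{Dol}. The
second uses the standard device of dividing the penalty function by its
parameter (cf.\ \cite{BLN}).

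\begin{lemma}\label{lem:Limit}
\begin{enumerate}
\item If $\{c_n\}$ is bounded, all limit points of $\{x_n\}$ are Fritz John
points.
\item If $c_n\to\infty$, then $\{\varphi_n\}$ converges. If its limit is
positive, all limit points of $\{x_n\}$ are Fritz John points.
\item Suppose that $\varphi_n\to0$ and
\begin{equation}\label{eq:Summable}
  \sum_{n=0}^\infty[G_n-F_n]_+<\infty .
\end{equation}
Then $\{F_n\}$ converges and all limit points of $\{x_n\}$ are Fritz John
points. If $h_0$ is strongly convex, then also $\|x_{n+1}-x_n\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_*$ be a limit point. Subdifferentials of finite convex functions are
locally bounded and have closed graphs \cite[Thms.~24.4 and 24.7]{Roc}. So,
along a subsequence, $x_n\to x_*$ and $v_{nk}\to v_k\in\partial h_k(x_*)$.
Along it, $\ell_{nk}$ and $\Gamma_n$ converge pointwise to the corresponding
majorants $\ell_k$ and $\Gamma$ at $x_*$. Note also that \eqref{eq:Basic} and
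\eqref{eq:Summable} together imply that $\{F_n\}$ and $\{G_n\}$ converge to
the same finite limit.

\textbf{Part 1.} Let $c_n\to c_*<\infty$. Then \eqref{eq:Summable} follows
from \eqref{eq:Basic}. For $y\in A$, passing to the limit in
$Q_{n,c_{n+1}}(y)\ge G_n$ gives $\ell_0(y)+c_*\Gamma(y)\ge\Phi_{c_*}(x_*)$. So
$x_*$ is generalised critical, and Remark~\ref{rem:FJ} applies.

\textbf{Part 2.} Put $\Psi_n=(F_n-\underline f)/c_n\ge0$. Then
\[
  \Psi_{n+1}\le\frac{G_n-\underline f}{c_{n+1}}
  \le\frac{f_0(x_n)-\underline f}{c_{n+1}}+\varphi_n\le\Psi_n ,
\]
and $\Psi_n-\varphi_n\to0$. Hence $\Psi_n$, $\varphi_n$ and $G_n/c_{n+1}$ all
converge to $\varphi(x_*)$. Dividing $Q_{n,c_{n+1}}(y)\ge G_n$ by $c_{n+1}$
and passing to the limit gives $\Gamma(y)\ge\varphi(x_*)$ for all $y\in A$. So
$x_*$ is critical for $\varphi$, and it is a Fritz John point if
$\varphi(x_*)>0$.

\textbf{Part 3.} Now $x_*$ is feasible. Let $y\in A$ satisfy $\ell_i(y)<0$ for
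all $i\in\mathcal I$. Far along the subsequence $\Gamma_n(y)=0$, so
\[
  \ell_{n0}(y)\ge G_n=F_n+o(1)\ge f_0(x_n)+o(1).
\]
Thus $\ell_0(y)\ge f_0(x_*)$. It follows that the convex function
$\max\{\ell_0-f_0(x_*),\ \ell_i\ (i\in\mathcal I)\}$ is nonnegative on $A$. It
vanishes at $x_*$, and the optimality condition there is the Fritz John
condition. Finally, if $h_0$ is strongly convex with modulus $\mu>0$, then
$\frac\mu2\|x_{n+1}-x_n\|^2\le G_n-F_{n+1}\to0$.
\end{proof}

For $1<r\le2$, we write $h_i\in C^{1,r-1}$ if $h_i$ is differentiable and
$\nabla h_i$ is locally H\"older continuous with exponent $r-1$. If this holds
for all $i\in\mathcal I$, then there is $L>0$ such that, for all $n$ and all
$z$ with $\|z-x_n\|\le1$,
\begin{equation}\label{eq:Model}
  \ell_{n0}(z)\le f_0(x_n)+L\|z-x_n\|,\qquad
  \Gamma_n(z)\le\varphi(z)+L\|z-x_n\|^r .
\end{equation}
No smoothness of $g_0$, $h_0$ or $g_i$ is needed. Below, $C$ denotes positive
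constants that do not depend on $n$ or $c$.

\subsection{The steering rules under an error bound}

\begin{definition}
An \emph{error bound with exponent} $q>0$ holds at $x_*\in\Omega$ if there is
$C>0$ such that $\dist(x,\Omega)\le C\varphi(x)^q$ for all $x\in A$ near
$x_*$.
\end{definition}

\begin{theorem}\label{thm:EB}
Let $1<r\le2$, let $h_i\in C^{1,r-1}$ for all $i\in\mathcal I$, and let $f_0$
be bounded below on $A$. Let $\{x_n\}$ be a bounded sequence generated by the
steering exact penalty DCA. Suppose that an error bound with exponent $q>1/r$
holds at each of its feasible limit points. Then all its limit points are
Fritz John points.

If, in addition, $c_n\to\infty$ and some limit point is feasible, then
$c_n\varphi(x_n)\to0$, the sequence $\{f_0(x_n)\}$ converges, and
$\Phi_{c_n}(x_{n+1})-\Phi_{c_n}(x_n)\to0$. In that case
$\|x_{n+1}-x_n\|\to0$ as well, provided $h_0$ is strongly convex.
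\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Limit}, we may suppose that $c_n\to\infty$ and
$\varphi_n\to0$. Decreasing $q$ if necessary, we may also suppose that
$1/r<q<1$. The limit points form a compact subset of $\Omega$, so for large
$n$ there is $z_n\in\Omega$ with $\|z_n-x_n\|\le C\varphi_n^q$. Evaluating
$Q_{n,c}$ at $z_n$ and using \eqref{eq:Model}, we find $M>0$ such that, for
large $n$ and all $c\ge c_n$,
\begin{equation}\label{eq:Upper}
  \min_AQ_{n,c}\le f_0(x_n)+M\varphi_n^q+Mc\,\varphi_n^{rq}.
\end{equation}

\textbf{Part 1. A bound on the accepted parameter.} Put
$\varepsilon=\min\{1-\eta_1,1-\eta_2\}$. Choose $B>0$ such that
$f_0(x_n)+M\varphi_n^q\le\inf_Af_0+B$ for all $n$. Since $rq>1$, one has
$M\varphi_n^{rq}\le\varepsilon\varphi_n/2$ for large $n$. If also
$c\varphi_n\ge2B/\varepsilon$, then \eqref{eq:Upper} gives
\[
  Q_{n,c}(x_n(c))\le\inf_Af_0+\varepsilon c\varphi_n .
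\]
As $\ell_{n0}\ge f_0$, it follows that
$\Gamma_n(x_n(c))\le\varepsilon\varphi_n$, so $D_n(c)\ge\eta_1\varphi_n$. It
also follows that
\[
  Q_{n,c}(x_n)-Q_{n,c}(x_n(c))\ge(1-\varepsilon)c\varphi_n\ge\eta_2cD_n(c).
\]
Thus $c$ passes both tests. Consequently, for large $n$,
\begin{equation}\label{eq:Accepted}
  \delta_n>0\quad\Longrightarrow\quad
  c_{n+1}\varphi_n\le2\rho B/\varepsilon .
\end{equation}

\textbf{Part 2. Summability.} Consider a large $n$ with $G_n>F_n$. Then
$\delta_n>0$ and $\varphi_n>0$ by \eqref{eq:Basic}.

If $c_{n+1}>2c_n$, we use \eqref{eq:Upper} and \eqref{eq:Accepted} to get
$G_n-F_n\le C(c_{n+1}^{-q}+c_{n+1}^{1-rq})$. These terms have a finite sum,
because $c_{n+1}$ at least doubles from one such index to the next.

If $c_{n+1}\le2c_n$, then $Mc_{n+1}\varphi_n^{rq}\le c_n\varphi_n/2$ for large
$n$, and \eqref{eq:Upper} gives
\[
  0<G_n-F_n\le M\varphi_n^q-\tfrac12c_n\varphi_n .
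\]
Hence $\varphi_n\le Cc_{n+1}^{-1/(1-q)}$, and
$G_n-F_n\le C\delta_nc_{n+1}^{-1/(1-q)}$ by \eqref{eq:Basic}. These terms have
a finite sum by \eqref{eq:Integral}. So \eqref{eq:Summable} holds, and the
third statement of Lemma~\ref{lem:Limit} applies.

\textbf{Part 3. The remaining limits.} Since $\{F_n\}$ converges, the sequence
$\{c_n\varphi_n\}$ is bounded. By \eqref{eq:Accepted}, so is
$\{c_{n+1}\varphi_n\}$. Now \eqref{eq:Upper} yields
\[
  F_{n+1}\le f_0(x_n)+o(1)=F_n-c_n\varphi_n+o(1).
\]
Therefore $c_n\varphi_n\to0$ and $\{f_0(x_n)\}$ converges. Since
$c_n\varphi_{n+1}\le c_{n+1}\varphi_{n+1}$, we also obtain
$\Phi_{c_n}(x_{n+1})-\Phi_{c_n}(x_n)\to0$.
\end{proof}

\subsection{The admissible growth of the penalty parameter}

For more degenerate constraints, the Fritz John property can be restored by
limiting the growth of $c_n$. Suppose that $h_i\in C^{1,1}$ for all
$i\in\mathcal I$. Then $\varphi=\sum_i\max\{g_i,h_i\}-\sum_ih_i$ is the sum of
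a convex function and a smooth one. Its Clarke and limiting subdifferentials
therefore coincide, and we denote them by $\partial\varphi$.

\begin{definition}
The penalty term has \emph{\L{}ojasiewicz exponent} $\theta\in(0,1)$ at
$x_*\in\Omega$ if there is $\omega>0$ such that, for all $x\in A$ near $x_*$,
\begin{equation}\label{eq:Loj}
  \dist\big(0,\partial\varphi(x)+N_A(x)\big)\ge\omega\,\varphi(x)^\theta .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:Growth}
Let $h_i\in C^{1,1}$ for all $i\in\mathcal I$, and let $\{(x_n,c_n)\}$ be a
penalty DCA sequence with bounded $\{x_n\}$. Suppose that the penalty term has
\L{}ojasiewicz exponent $\theta\in[1/2,1)$ at each feasible limit point.
Suppose also that
\[
  c_{n+1}\le c_n+Kc_n^\alpha\quad\text{for all }n,
\]
where $K>0$ and $0\le\alpha<2(1-\theta)$. Then all limit points of $\{x_n\}$
are Fritz John points.
\end{theorem}

\begin{proof}
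By Lemma~\ref{lem:Limit}, it suffices to prove \eqref{eq:Summable} when
$c_n\to\infty$ and $\varphi_n\to0$. By compactness, \eqref{eq:Loj} holds with
a single $\omega$ in a neighbourhood of the set of limit points. Put
$\gamma=\min\{1/\omega,\ \omega/(4L)\}$, where $L$ is from \eqref{eq:Model}
with $r=2$. Consider a large $n$ with $G_n>F_n$, so that $0<\varphi_n\le1$.

\textbf{Part 1. A comparison point.} We use a perturbation in the manner of
Ekeland \cite{Eke}. Let $z_n$ minimise
\[
  \varphi(z)+\frac\omega2\varphi_n^\theta\|z-x_n\|\quad\text{over}\quad
  z\in A,\ \ \|z-x_n\|\le\gamma\varphi_n^\theta .
\]
For large $n$ this ball lies in the above neighbourhood. We claim that
\begin{equation}\label{eq:Decrease}
  \varphi(z_n)\le\varphi_n-\frac{\omega\gamma}2\varphi_n^{2\theta}.
\end{equation}
If $\|z_n-x_n\|=\gamma\varphi_n^\theta$, this follows by comparing $z_n$ with
$x_n$. Otherwise the optimality condition gives
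$\dist(0,\partial\varphi(z_n)+N_A(z_n))\le\frac\omega2\varphi_n^\theta$. Then
\eqref{eq:Loj} yields $\varphi(z_n)\le\varphi_n/2$. This implies
\eqref{eq:Decrease}, since $\omega\gamma\le1$ and
$\varphi_n^{2\theta}\le\varphi_n$.

By \eqref{eq:Model} and the choice of $\gamma$, we conclude that
$\Gamma_n(z_n)\le\varphi_n-\frac{\omega\gamma}4\varphi_n^{2\theta}$.

\textbf{Part 2. Summability.} The inequality $G_n\le Q_{n,c_{n+1}}(z_n)$ gives
\[
  0<G_n-F_n\le\delta_n\varphi_n+L\gamma\varphi_n^\theta
  -\frac{\omega\gamma}4c_{n+1}\varphi_n^{2\theta}.
\]
One of the two positive terms is at least half of the subtracted one. Hence
\[
  c_{n+1}\varphi_n^\theta\le C\qquad\text{or}\qquad
  c_{n+1}\varphi_n^{2\theta-1}\le Cc_{n+1}^\alpha .
\]
The first alternative gives $\varphi_n\le Cc_{n+1}^{-1/\theta}$. If
$\theta=1/2$, the second is impossible for large $n$, because $\alpha<1$. If
$\theta>1/2$, it gives $\varphi_n\le Cc_{n+1}^{-(1-\alpha)/(2\theta-1)}$, and
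$(1-\alpha)/(2\theta-1)>1$ because $\alpha<2(1-\theta)$.

In all cases $\varphi_n\le Cc_{n+1}^{-\beta}$ with some $\beta>1$ independent
of $n$. Now \eqref{eq:Summable} follows from \eqref{eq:Basic} and
\eqref{eq:Integral}.
\end{proof}

\subsection{Sharpness of the exponents}

\begin{theorem}\label{thm:Sharp}
\begin{enumerate}
\item For every $r\in(1,2]$ and every setting of the steering exact penalty
DCA, the Fritz John conclusion of Theorem~\ref{thm:EB} fails for some problem
with $q=1/r$.
\item For every $\theta\in[1/2,1)$ and $K>0$, the conclusion of
Theorem~\ref{thm:Growth} fails for some problem and some penalty DCA sequence
with $\alpha=2(1-\theta)$.
\end{enumerate}
In both cases one can take $d=2$ and $|\mathcal I|=1$.
\end{theorem}

\begin{proof}
In problem \eqref{eq:Ex1} one has $h_1\in C^{1,r-1}$, and $f_0\ge0$ on $A$.
Let $x=(u,t)\in A$ be infeasible, with $u>0$ without loss of generality. Put
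$w=(t^2/\kappa)^{1/p}<u$. Then $(w,t)\in\Omega$ and
\[
  (u-w)^p\le u^p-w^p=\varphi(x)/\kappa .
\]
So an error bound with exponent $1/p$ holds. Moreover, $\varphi=f_1$ near $x$,
and every vector in $N_A(x)$ has a nonnegative first component. Hence
\[
  \dist\big(0,\partial\varphi(x)+N_A(x)\big)\ge\kappa pu^{p-1}
  \ge p\kappa^{1/p}\varphi(x)^{1-1/p}.
\]
So the penalty term has \L{}ojasiewicz exponent $1-1/p$.

For the first statement, take $p=r$ and a small $\kappa$, and apply
Theorem~\ref{thm:Steering} (see Example~\ref{ex:Parameters}). For the second,
take $r=2$ and $p=1/(1-\theta)$, so that $2/p=2(1-\theta)$. Let
$c_{n+1}=c_n+Kc_n^{2/p}$ if $x_n$ is infeasible and $c_{n+1}=c_n$ otherwise,
and apply Theorem~\ref{thm:Rules}.
\end{proof}

\begin{corollary}
Let $A$ and the functions $f_i$, $i\in\mathcal I$, be semialgebraic, and let
$h_i\in C^{1,1}$ for all $i\in\mathcal I$. If a penalty DCA sequence has
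bounded iterates and bounded increments $c_{n+1}-c_n$, then all limit points
of $\{x_n\}$ are Fritz John points.

In contrast, fix any $\alpha,K,c_0>0$, and consider the rule that adds
$Kc_n^\alpha$ to the parameter at infeasible iterates and leaves it unchanged
otherwise. On some planar problem with polynomial data, this rule generates a
bounded sequence of iterates with limit points that are not Fritz John points.
\end{corollary}

\begin{proof}
We use the following result \cite[Thm.~3.1]{BDL}. Let $\psi$ be a subanalytic
function that has a closed domain and is continuous on it, and let
$0\in\partial\psi(x_*)$, where $\partial$ is the limiting subdifferential.
Then $|\psi(x)-\psi(x_*)|^\theta\le C\dist(0,\partial\psi(x))$ near $x_*$ for
some $\theta<1$.

Apply it to the sum of $\varphi$ and the indicator function of $A$. This gives
\eqref{eq:Loj} at each point of $\Omega$. The exponent may be increased, so by
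compactness one $\theta\in[1/2,1)$ serves for all feasible limit points. The
first claim follows from Theorem~\ref{thm:Growth} with $\alpha=0$.

For the second claim, choose an even integer $p\ge2$ with $2/p\le\alpha$. Then
$Kc_n^\alpha\ge Kc_0^{\alpha-2/p}c_n^{2/p}$, and Theorem~\ref{thm:Rules}
applies for small $\kappa$.
\end{proof}

\end{document}
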